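# The Degree of an Adversary: Minimax Rates for Learning with Switching Byzantine Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for Byzantine-robust stochastic optimization assume that the set of faulty workers changes rarely. We determine the minimax rate of smooth convex optimization for every number $S$ of identity switches in $T$ rounds and for every *threat model*. A threat model specifies which workers can be corrupted together and whose current messages they can overhear. Up to model-dependent constants, the rate is $\zeta+\min\{\sqrt{(S+1)/T},\,T^{-1/(2\kappa)}\}$. Here $\zeta$ measures data heterogeneity, and $\kappa$ is the least degree of a polynomial identity attached to the model. This degree is always odd or infinite. When it is finite, learning survives a change of identities in every round, also for non-convex objectives. We further show that a method can adapt to an unknown number of non-eavesdropping Byzantine workers with no loss in rate, whereas adapting to the noise level costs robustness.

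## 1 Introduction

In distributed training, a server combines stochastic gradients from many workers. Some workers may be *Byzantine* and send arbitrary vectors. They can hide a small bias inside the gradient noise, so the main defenses follow each worker over time until the noise averages out (Alistarh et al., 2018; Karimireddy et al., 2021). This requires the faults to stay with the same workers.

Dorfman, Yehya and Levy (2024) asked how the convergence rate degrades when faults move, and gave a method that tolerates sublinearly many changes. Unlimited changes are usually considered fatal, following Karimireddy et al. (2021). However, that lower bound requires at least $4(1+\log T)$ Byzantine workers, a restriction that Dorfman et al. point out. It leaves open what happens on a fixed cluster as $T$ grows.

The number of switches is also only one feature of a fault. Faults may be confined to one rack, and an attacker may or may not be able to read other workers' links. We ask for the best possible rate under every such combination. The answer is

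$$\zeta D+\mathcal V D\,\min\Big\{\sqrt{\tfrac{S+1}{T}},\ T^{-1/(2\kappa)}\Big\}\tag{1}$$

in every dimension, with no logarithmic factors (Theorem 5.1). Here $\mathcal V$ bounds the noise and $D$ is the diameter of the domain. The threat model affects the exponent only through its *degree* $\kappa$. Three consequences follow.

- With homogeneous data and unlimited switching, the possible rates are exactly $T^{-1/2},T^{-1/6},T^{-1/10},\dots$, or no convergence.
- Switches beyond the first $T^{1-1/\kappa}$ do not worsen the rate.
- Heterogeneity adds only the error floor already present without switching.

The degree is not a count of faulty workers. On a ring of odd length $m$, a non-eavesdropping adversary that never holds two neighbors can control $(m-1)/2$ workers, and the rate is $T^{-1/6}$. If it can choose any $(m-1)/2$ workers, the rate is $T^{-1/(2m)}$.

Section 3 turns a polynomial identity into a gradient estimator. Section 4 gives the optimization algorithms. Section 5 turns the absence of an identity into an attack, and then treats adaptivity. Section 6 computes examples. Full proofs are in the appendix.

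## 2 Preliminaries and Related Work

### 2.1 Problem Formulation and Assumptions

There are $m$ workers, and worker $i$ samples from a distribution $\mathcal D_i$. The goal is to solve
$$\min_{x\in\mathcal K} f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi).$$
The objective is $L$-smooth, and each worker's stochastic gradient is unbiased for $\nabla f_i$. In the convex case, $\mathcal K\subset\mathbb R^d$ is convex and compact with diameter at most $D$. In the non-convex case, $\mathcal K=\mathbb R^d$ and $f(x_1)-f^*\le\Delta_1$.

**Assumption 2.1 (Bounded noise and heterogeneity).** For all $x$ and $i$, we have $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$, and $\|\nabla F(x;\xi)-\nabla f_i(x)\|\le\mathcal V$ almost surely for $\xi\sim\mathcal D_i$.

The case $\zeta=0$ is the assumption of Dorfman et al. (2024).

**Definition 2.2 (Threat model).** A *pattern* is a pair $(B,E)$ with $B\subseteq E\subseteq[m]$. The workers in $B$ are Byzantine and those in $E$ are exposed. A *threat model* $\mathcal M$ is a set of patterns, and the sets $B$ occurring in it are its *coalitions*.

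Round $t$ proceeds as follows.

1. The server broadcasts $x_t$.
2. The adversary chooses $(B_t,E_t)\in\mathcal M$. It knows the instance, the algorithm and the entire past.
3. Each worker draws an independent sample $\xi_{t,i}$.
4. The adversary sees the samples in $E_t$ and chooses the messages $g_{t,i}$ for $i\in B_t$. The other workers send $g_{t,i}=\nabla F(x_t;\xi_{t,i})$.

A *switch* is a round with $B_t\ne B_{t-1}$. A model is *omniscient* if always $E=[m]$, and *blind* if always $E=B$. Hardware faults and attacks on a system with private links are blind.

**Assumption 2.3.** Some coalition is nonempty, and no two coalitions cover $[m]$.

The second condition generalizes an honest majority, and it is necessary. If $B\cup B'=[m]$, let $B$ report $-a$ and everyone else report $a$. This fits both noiseless objectives $\pm ax$ without any switch.

**Notation.** We write $W=\mathcal V+\zeta>0$ and $u^I=\prod_{i\in I}u_i$. The $\sigma$-field $\mathcal F_t$ contains everything before step 3 of round $t$, including the adversary's coins for that round. The symbols $\lesssim$, $c$ and $C$ involve constants that depend only on $m$ and $\mathcal M$.

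### 2.2 Related Work

**History and switching.** Allen-Zhu et al. (2021) allow identities to change between prescribed windows. Dorfman et al. (2024) use multilevel Monte Carlo (MLMC) and obtain the convex rate $\tilde O(T^{-1/2}+|\tau_d|/T)$, where $\tau_d$ is the set of MLMC iterations containing a change. Their analysis treats $\tau_d$ as independent of the random iteration lengths. Our adversary times its switches in gradient evaluations, so (1) does not conflict with their bound. The term $\sqrt{S/T}$ is suggested by the theory of untrusted batches (Qiao and Valiant, 2018), with batches of length $T/S$.

**Lower bounds.** The heterogeneity floor is due to Karimireddy et al. (2022). The tight bounds of Shi et al. (2025) and Ruan et al. (2026) concern methods that access messages through a robust aggregation rule. Our lower bound allows any algorithm.

**General adversaries.** Mobile faults, general coalitions and mixed active and passive corruption come from secure computation (Ostrovsky and Yung, 1991; Hirt and Maurer, 2000; Fitzi et al., 1999). Anilkumar et al. (2025) study which functions of distributed sources can be computed against such coalitions.

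**Tools.** Our identity is a variant of a Nullstellensatz refutation (Beame et al., 1996). The lower bound combines moment matching, as used for mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), with the posterior martingales of Aumann and Maschler (1995). We use the sequential MLMC estimator of Rhee and Glynn (2015); see Hu et al. (2021) for MLMC with biased gradients. The running sums in Algorithm 3 are those of Alistarh et al. (2018).

## 3 Warm-up: Estimating One Gradient

### 3.1 Motivation

Take three workers with common scalar mean $\mu$, one of which is Byzantine and blind. Every product of two or three distinct factors $g_i-\mu$ has mean zero, because some factor is honest and independent of the others. This holds whichever worker is Byzantine. Hence, at $\theta=\mu$, the averages over $N$ rounds of the products of the $g_i-\theta$ are $O(N^{-1/2})$.

No distant $\theta$ has this property. The polynomial
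$$\Phi(u)=u_1u_2+u_1u_3+u_2u_3-2u_1u_2u_3$$
satisfies $\Phi(u)+\Phi(\mathbf 1-u)=1$. Substituting $u_i=(g_i-\mu)/(\theta-\mu)$ and averaging shows that any such $\theta$ has $|\theta-\mu|=O(N^{-1/6})$.

### 3.2 The Degree of a Threat Model

**Definition 3.1.** A nonempty $I\subseteq[m]$ is *safe* if every $(B,E)\in\mathcal M$ satisfies $I\cap B=\emptyset$ or $I\not\subseteq E$. A *certificate* is a real polynomial $\Phi(u)=\sum_{I\text{ safe}}\alpha_Iu^I$ such that
$$\Phi(u)+\Phi(\mathbf 1-u)=1\qquad\text{for all }u\in\mathbb R^m.\tag{2}$$
The *degree* $\kappa$ of $\mathcal M$ is the least degree of a certificate. If there is none, we set $\kappa=\infty$ and $T^{-1/(2\kappa)}=1$.

A finite degree is odd, since top-degree terms of even degree would add up in (2) instead of cancelling. The degree can be computed by solving linear systems in the coefficients $\alpha_I$.

### 3.3 From a Certificate to an Estimator

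We first bound the messages. Given one round at $x$, choose a coalition outside which the messages have diameter at most $2W$. Call one of those messages the *anchor*. The *anchor ball* is centered there and has radius $4W$.

**Lemma 3.2.** The anchor ball contains every possible honest message at $x$, and all its points are within $7W$ of $\nabla f(x)$.

*Proof.* The true coalition is a valid choice. By Assumption 2.3, some honest worker lies outside the chosen coalition. So the anchor is within $3W$ of $\nabla f(x)$. ∎

> **Algorithm 1: $\mathrm{Fit}(x,N)$**
> 1. Use one round at $x$ to obtain an anchor. If $N=1$, return it.
> 2. Run $n=N-1$ more rounds at $x$. Let $\bar g_{t,i}$ be the projections of their messages onto the anchor ball.
> 3. Draw a uniformly random orthonormal basis of $\mathbb R^d$, and set $s=W/\sqrt d$.
> 4. For each basis vector $v$, put $y_{t,i}=\langle v,\bar g_{t,i}\rangle/s$ and
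> $$R(\theta)=\max_{I\text{ safe},\,|I|\le\kappa}\Big|\frac1n\sum_t\prod_{i\in I}(y_{t,i}-\theta_i)\Big|,\qquad\theta\in\mathbb R^m.$$
> Let $\hat\theta(v)$ minimize $\Psi(\theta)=\max_{i,j}|\theta_i-\theta_j|+\max\{R(\theta),R(\theta)^{1/\kappa}\}$.
> 5. Return $s\sum_v\hat\theta_1(v)\,v$.

Each minimization has $m$ variables, whatever the dimension $d$.

**Lemma 3.3.** Let $\kappa<\infty$. Against any number of switches, and conditionally on the past,
$$\mathbb E\|\mathrm{Fit}(x,N)-\nabla f(x)\|^2\le\rho(N)^2:=C\big(\zeta^2+\mathcal V^2N^{-1/\kappa}\big).$$

The algorithm fits a separate mean for each worker. This keeps the products exactly centered under heterogeneity, which is why $\zeta$ enters additively.

## 4 Learning under Identity Switches

**Unlimited switching.** A single gradient of the accuracy required by (1) costs order $T$ rounds. MLMC lets the entire optimization run within that cost. We decide whether to refine an estimate only after it has been computed, so the adversary cannot tailor it to the final level.

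> **Algorithm 2 (for $3\le\kappa<\infty$)**
>
> Set $J=\max\{0,\lfloor\log_8(T/4)\rfloor\}$, $K=4^J$ and $\eta=\min\{\frac1{2L},\frac{D}{4K\rho(8^J)}\}$. For $k=1,\dots,K$:
> 1. Compute $\hat g^j=\mathrm{Fit}(x_k,8^j)$ for $j=0,1,\dots$ on fresh rounds. After level $j<J$, continue with probability $1/4$. Stop at level $J$ at the latest, and let $\ell$ be the last level computed.
> 2. Set $g_k=\hat g^0+\sum_{j=1}^{\ell}4^j(\hat g^j-\hat g^{j-1})$ and $x_{k+1}=\Pi_{\mathcal K}(x_k-\eta g_k)$.
>
> Draw the continuation coins sequentially, conditioned on using at most $T$ rounds in total. Return the average $\hat x$ of $x_2,\dots,x_{K+1}$.

If $\kappa=1$, some singleton is safe. That worker is never Byzantine, and we run SGD on its messages.

**Theorem 4.1.** Let $f$ be convex and $\kappa<\infty$. Against any number of switches,
$$\mathbb Ef(\hat x)-f^*\lesssim\zeta D+\mathcal VD\,T^{-1/(2\kappa)}+LD^2T^{-2/3}.$$

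*Proof Sketch.* The estimate $g_k$ has bias at most $\rho(8^J)$ and mean squared error at most $8K\rho(8^J)^2$. Over $K$ steps, each contributes $O(D\rho(8^J))$. □

**Theorem 4.2.** Let $\kappa<\infty$. In the non-convex case, gradient descent with Algorithm 1 achieves, against any number of switches,
$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\zeta^2+\mathcal V^{\frac{2\kappa}{\kappa+1}}\Big(\frac{L\Delta_1}{T}\Big)^{\frac1{\kappa+1}}+\frac{L\Delta_1}{T}.$$

**Limited switching.** When switches are rare, we suspect one coalition at a time and keep that suspicion while the other workers agree. Let $0\le S<T$ bound the number of switches, and define
$$\phi_t(g)=\big(g,\ \langle g,x_t-x_1\rangle/D\big)\in\mathbb R^{d+1}.$$

> **Algorithm 3**
>
> Set $h=W\sqrt{T/(S+1)}$ and $\eta=\min\{\frac1{2L},\frac{D}{W\sqrt T}\}$. Run in phases, taking the coalitions in a fixed cyclic order. In a phase with coalition $B$, fix a leader $i\notin B$. In each round:
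> 1. Project the messages onto that round's anchor ball to obtain $\bar g_{t,j}$.
> 2. Set $x_{t+1}=\Pi_{\mathcal K}(x_t-\eta\bar g_{t,i})$.
> 3. End the phase if, for some $j\notin B$, the sum of $\phi_{t'}(\bar g_{t',i}-\bar g_{t',j})$ over the phase's rounds $t'\le t$ has norm greater than $h$.
>
> Return the average $\hat x$ of $x_2,\dots,x_{T+1}$.

**Theorem 4.3.** Let $f$ be convex. In every threat model, including those with $\kappa=\infty$, Algorithm 3 achieves
$$\mathbb Ef(\hat x)-f^*\lesssim\zeta D+\mathcal VD\sqrt{(S+1)/T}+LD^2/T$$
against at most $S$ switches.

*Proof Sketch.* Each full cycle of phases contains a switch or a false alarm. Within a phase and between switches, the leader's running sum stays within $O(h)$ of an honest worker's. □

## 5 Optimality and Adaptivity

Let $\mathcal R(T,S)$ be the minimax expected excess loss. The infimum is over randomized $T$-round algorithms. The supremum is over convex instances and adversaries making at most $S$ switches.

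**Theorem 5.1 (Main result).** Fix any threat model satisfying Assumption 2.3, and let $\kappa$ be its degree. For $0\le S<T$, put
$$r=\zeta+\mathcal V\min\Big\{\sqrt{\tfrac{S+1}T},\ T^{-1/(2\kappa)}\Big\}.$$
Then
$$Dr\ \lesssim\ \mathcal R(T,S)\ \lesssim\ Dr+LD^2T^{-2/3}.$$
In the non-convex case, every algorithm has $\mathbb E\|\nabla f(\hat x)\|^2\gtrsim\min\{r^2,L\Delta_1\}$ on some instance.

The term $LD^2T^{-2/3}$ is of lower order, since $r\ge\mathcal V/\sqrt T$. For homogeneous data and unlimited switching, both convex and non-convex learning are therefore possible exactly when a certificate exists.

*Proof Sketch.* Theorems 4.1 and 4.3 give the upper bound. The absence of a certificate of degree below $\kappa$ yields a dual linear functional. From it we build attacks on two instances whose gradients differ by order $\mathcal V\epsilon$, while their message distributions differ by $O(\epsilon^\kappa)$.

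These attacks would ordinarily need a new random pattern in every round. Instead, the adversary keeps its pattern and corrects for the server's posterior belief about it. The messages keep exactly the same distribution, and only $O(\epsilon^2T)$ switches are needed in expectation. □

**Adaptivity.** Dorfman et al. (2024) ask whether adaptivity must reduce robustness to identity changes. They also propose adapting to the noise level. At the level of exponents, the answer depends on which parameter is unknown.

**Theorem 5.2.** Let $f$ be convex and $\zeta=0$. Suppose a blind adversary corrupts any set of at most $q$ workers in each round, where $1\le q<m/2$. One algorithm, knowing neither $q$ nor $L$, achieves
$$\mathbb Ef(\hat x)-f^*\lesssim\mathcal VD\,T^{-1/(4q+2)}+GD\,T^{-1/3},\qquad G:=\max_{x\in\mathcal K}\|\nabla f(x)\|.$$

This model has $\kappa=2q+1$ (Section 6), so the leading term is optimal for every $q$ at once.

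**Proposition 5.3.** Suppose any $q\ge1$ workers can be corrupted. Consider an algorithm that is not given $\mathcal V$. Assume that its expected error against $S$ switches is at most $|a|D/8$ on every noiseless homogeneous objective $ax$ on $[-D/2,D/2]$. Then for each $\mathcal V>0$ there is a homogeneous instance with noise at most $\mathcal V$, and no attack, on which its expected error is
$$\gtrsim\mathcal VD\min\big\{(S+1)/T,\ T^{-1/(q+1)}\big\}.$$

Thus for $q\ge2$, a noise-adaptive method with the attack-free rate $\tilde O(T^{-1/2})$ tolerates only $\tilde O(\sqrt T)$ switches, even on noiseless problems.

## 6 Examples

| Threat model | Degree | Rate for unlimited switching, $\zeta=0$ |
|---|---|---|
| Some worker is never corrupted | $1$ | $T^{-1/2}$ |
| Blind; coalitions are the independent sets of a non-bipartite graph | $3$ | $T^{-1/6}$ |
| Any $q$ corrupted among any $k$ exposed, $1\le q\le k<m/2$ | $2k+1$ | $T^{-1/(4k+2)}$ |
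| The same, with $1\le q<m/2\le k$ | $\infty$ | no convergence |
| Omniscient; every worker can be corrupted | $\infty$ | no convergence |

In the first row, $\Phi=u_i$ is a certificate. In the last row, no set is safe.

**Thresholds.** The safe sets are those of size greater than $k$. If $2k<m$, let $\Phi$ be the multilinear extension of majority on $2k+1$ bits. It satisfies (2). It vanishes on Boolean inputs of weight at most $k$, so all its monomials are safe.

Conversely, restrict any certificate to the diagonal, $\varphi(z)=\Phi(z\mathbf 1)$. Then $z^{k+1}$ divides $\varphi$, and $\varphi(z)+\varphi(1-z)=1$. So $\varphi'$ is a nonzero multiple of $z^k(1-z)^k$, which forces $2k+1\le\deg\Phi\le m$. Overhearing one more worker thus affects the exponent as much as corrupting it.

**Graphs.** A set is safe exactly when it contains an edge. Take an odd cycle $1,\dots,\ell$, put $u_{\ell+1}=u_1$, and let
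$$Q(u)=\sum_{i=1}^{\ell}(-1)^{i-1}u_iu_{i+1}.$$
Telescoping gives $Q(\mathbf 1-u)-Q(u)=1-2u_1$. Let $\Phi$ be $(2u_1-1)Q(u)$ with $u_1^2$ replaced by $u_1$. All its monomials contain an edge. On the Boolean cube,
$$\Phi(u)+\Phi(\mathbf 1-u)=(1-2u_1)^2=1,$$
and multilinearity extends this to $\mathbb R^m$. No singleton is safe, so $\kappa=3$. This includes three racks of arbitrary sizes with one rack corrupted at a time, even if that rack holds most of the workers.

## 7 Conclusion and Future Work

The convex rate under moving Byzantine faults is determined by the number of switches and by one algebraic invariant of the threat model. The same invariant decides whether non-convex learning survives unlimited switching.

Our constants can be exponential in $m$ or worse, so the results describe a fixed cluster as $T$ grows. The non-convex exponent for the squared gradient norm remains between $1/(\kappa+1)$ and $1/\kappa$. We also leave open unbounded noise, and attaining (1) without knowing $S$.

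## References

- Alistarh, Allen-Zhu, Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
- Allen-Zhu, Ebrahimian, Li, Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.
- Anilkumar, Sangwan, Narayanan, Prabhakaran. Byzantine distributed function computation. arXiv:2503.01522, 2025.
- Aumann, Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- Beame, Impagliazzo, Krajíček, Pitassi, Pudlák. Lower bounds on Hilbert's Nullstellensatz and propositional proofs. Proc. London Math. Soc., 1996.
- Dorfman, Yehya, Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. ICML, 2024.
- Fitzi, Hirt, Maurer. General adversaries in unconditional multi-party computation. ASIACRYPT, 1999.
- Heinrich, Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. Ann. Statist., 2018.
- Hirt, Maurer. Player simulation and general adversary structures in perfect multiparty computation. J. Cryptology, 2000.
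- Hu, Chen, He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS, 2021.
- Karimireddy, He, Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- Karimireddy, He, Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.
- Ostrovsky, Yung. How to withstand mobile virus attacks. PODC, 1991.
- Qiao, Valiant. Learning discrete distributions from untrusted batches. ITCS, 2018.
- Rhee, Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.
- Ruan, Wang, Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.
- Shi, Peng, Yuan, Wang, Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
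- Wu, Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.

## Appendix Outline

Appendix A analyzes the estimator. Appendices B and C prove the upper bounds, Appendix D the lower bound, and Appendix E the adaptivity results.

## A Properties of the Estimator

**Lemma A.1.** For a basis vector $v$ in Algorithm 1, let $\theta_i^*=\langle v,\nabla f_i(x)\rangle/s$. For every safe $I$ and integer $1\le p\le m$,
$$\mathbb E\Big|\frac1n\sum_t\prod_{i\in I}(y_{t,i}-\theta_i^*)\Big|^{2p}\lesssim n^{-p}.$$

*Proof.* Write $Z_t$ for the product. The vector $v$ is independent of the messages, so we first fix it. The anchor ball is $\mathcal F_t$-measurable, and projection onto it does not alter honest messages.

If $I\cap B_t=\emptyset$, the factors of $Z_t$ are independent and centered given $\mathcal F_t$. Otherwise, safety gives an index $i\in I\setminus E_t$. Its factor is centered and conditionally independent of all the others. In both cases $\mathbb E[Z_t\mid\mathcal F_t,v]=0$.

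Burkholder's martingale inequality and Jensen's inequality give
$$\mathbb E\Big|\sum_tZ_t\Big|^{2p}\le C_p\,\mathbb E\Big(\sum_tZ_t^2\Big)^p\le C_p\,n^{p-1}\sum_t\mathbb EZ_t^{2p}.$$
Now fix the messages and average over $v$. A uniform unit vector satisfies $\mathbb E\langle v,z\rangle^{2k}\le(2k-1)!!\,\|z\|^{2k}/d^k$. Since $\|\bar g_{t,i}-\nabla f_i(x)\|\le8W$, Hölder's inequality gives $\mathbb EZ_t^{2p}\lesssim1$. ∎

**Lemma A.2.** Let $\Phi$ be a certificate of degree $\kappa$, and let $A=\sum_I|\alpha_I|$. For all $\theta,\theta'\in\mathbb R^m$,
$$|\theta_1-\theta_1'|\le A\big(\Psi(\theta)+\Psi(\theta')\big).$$

*Proof.* Setting $u=\mathbf 1$ in (2) shows that $A\ge1$. Let $b=\min_i|\theta_i'-\theta_i|$. If $b>0$, substitute
$$u_i=\frac{y_{t,i}-\theta_i}{\theta_i'-\theta_i},\qquad 1-u_i=-\frac{y_{t,i}-\theta_i'}{\theta_i'-\theta_i}$$
into (2) and average over $t$. This gives
$$\min\{b,b^\kappa\}\le A\big(R(\theta)+R(\theta')\big),\tag{3}$$
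which also holds when $b=0$.

The inverse of $b\mapsto\min\{b,b^\kappa\}$ is $\psi(z)=\max\{z,z^{1/\kappa}\}$. It is increasing and subadditive, and $\psi(Az)\le A\psi(z)$. Hence $b\le A\psi(R(\theta))+A\psi(R(\theta'))$. The claim follows from
$$|\theta_1-\theta_1'|\le b+\max_{i,j}|\theta_i-\theta_j|+\max_{i,j}|\theta_i'-\theta_j'|.\qquad∎$$

**Proof of Lemma 3.3.** For $N=1$, use Lemma 3.2. Otherwise, Lemma A.2 shows that the continuous function $\Psi$ has bounded sublevel sets. So a minimizer exists, and it satisfies $|\hat\theta_1-\theta_1^*|\le2A\Psi(\theta^*)$.

By Lemma A.1, $\mathbb ER(\theta^*)^2\lesssim1/n$. Jensen's inequality then gives $\mathbb E\psi(R(\theta^*))^2\lesssim n^{-1/\kappa}$. Moreover,
$$s^2\sum_v\max_{i,j}|\theta_i^*-\theta_j^*|^2\le\sum_{i,j}\|\nabla f_i(x)-\nabla f_j(x)\|^2\le4m^2\zeta^2.$$
Summing over the $d$ basis vectors and using $ds^2=W^2$,
$$\mathbb E\|\mathrm{Fit}(x,N)-\nabla f_1(x)\|^2\lesssim\zeta^2+W^2n^{-1/\kappa}.$$
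To finish, use $\|\nabla f_1-\nabla f\|\le\zeta$ and $n\ge N/2$. ∎

## B Convergence with Unlimited Switching

We use the following standard inequality.

**Lemma B.1.** Let $f$ be convex, $\eta\le1/(2L)$, and $x_{k+1}=\Pi_{\mathcal K}(x_k-\eta g_k)$. With $e_k=g_k-\nabla f(x_k)$,
$$\sum_{k=1}^K\big(f(x_{k+1})-f^*\big)\le\frac{D^2}{2\eta}+\eta\sum_k\|e_k\|^2-\sum_k\langle e_k,x_k-x^*\rangle.$$

*Proof.* Put $d_k=x_{k+1}-x_k$. Convexity and smoothness, the projection inequality, and Young's inequality give, respectively,
$$f(x_{k+1})-f^*\le\langle\nabla f(x_k),x_{k+1}-x^*\rangle+\tfrac L2\|d_k\|^2,$$
$$\langle g_k,x_{k+1}-x^*\rangle\le\tfrac1{2\eta}\big(\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2-\|d_k\|^2\big),$$
$$-\langle e_k,d_k\rangle\le\eta\|e_k\|^2+\tfrac1{4\eta}\|d_k\|^2.$$
Combine these and sum over $k$. ∎

**Lemma B.2 (MLMC bias and variance).** Let $\rho_j=\rho(8^j)$, and run Algorithm 2 with independent, unconditioned coins. Given the past of iteration $k$,
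$$\|\mathbb Ee_k\|\le\rho_J,\qquad\mathbb E\|e_k\|^2\le8K\rho_J^2.$$
The iteration uses fewer than $2^{J+1}$ rounds in expectation.

*Proof.* Let $w_j=4^j\mathbf 1\{\ell\ge j\}$. Let $e^j=\hat g^j-\nabla f(x_k)$ if level $j$ is reached, and $e^j=0$ otherwise. Summation by parts gives
$$e_k=\sum_{j<J}(w_j-w_{j+1})e^j+w_Je^J.$$
The coin determining $w_{j+1}$ is tossed after $e^j$ is fixed. Given everything before that toss, $w_{j+1}$ has mean $w_j$ and variance $3w_j^2$. The terms with $j<J$ are therefore martingale differences, with second moments at most $3\cdot4^j\rho_j^2$.

The last term has mean of norm at most $\rho_J$ and second moment at most $4^J\rho_J^2$. Since $\kappa\ge3$, the quantity $4^j\rho_j^2$ at least doubles with each level. Thus
$$\mathbb E\|e_k\|^2\le6\sum_{j<J}4^j\rho_j^2+2\cdot4^J\rho_J^2\le8K\rho_J^2.$$
The expected cost is $\sum_{j\le J}4^{-j}8^j<2^{J+1}$. ∎

**Proof of Theorem 4.1.** Suppose $\kappa\ge3$. Fix an adversary, and extend its strategy arbitrarily to histories that the conditioned algorithm never produces. With unconditioned coins, Lemmas B.1 and B.2 give
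$$\mathbb Ef(\hat x)-f^*\le\frac{D^2}{2\eta K}+8\eta K\rho_J^2+D\rho_J\le\frac{LD^2}K+5D\rho_J.$$
If $J=0$, the run uses one round. Otherwise its expected length is below $2\cdot8^J\le T/2$, so it uses at most $T$ rounds with probability at least $1/2$. This event depends only on the continuation coins. The excess loss is nonnegative, so conditioning on the event at most doubles its expectation. The claim follows from $8^J\ge T/32$.

If $\kappa=1$, the trusted worker's errors have norm at most $W$ and bias at most $\zeta$. Apply Lemma B.1 with $K=T$ and $\eta=\min\{1/(2L),D/(W\sqrt T)\}$. ∎

**Proof of Theorem 4.2.** For $1\le N\le T$, take $K=\lfloor T/N\rfloor$ steps $x_{k+1}=x_k-\mathrm{Fit}(x_k,N)/L$. Return a uniformly random point among $x_1,\dots,x_K$. Smoothness gives
$$\|\nabla f(x_k)\|^2\le2L\big(f(x_k)-f(x_{k+1})\big)+\|e_k\|^2.$$
Hence $\mathbb E\|\nabla f(\hat x)\|^2\le4L\Delta_1N/T+\rho(N)^2$.

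Let $N_*=(\mathcal V^2T/(L\Delta_1))^{\kappa/(\kappa+1)}$. If $N_*\le T$, choose $N=\max\{1,\lceil N_*\rceil\}$. Otherwise return $x_1$, for which $\|\nabla f(x_1)\|^2\le2L\Delta_1\le2L\Delta_1N_*/T$. Both cases give the stated bound. ∎

## C Convergence with Limited Switching

**Proof of Theorem 4.3.** For every worker, honest or not, let $\varepsilon_{t,j}=\nabla F(x_t;\xi_{t,j})-\nabla f_j(x_t)$. For a time interval $P$, define
$$M(P)^2=\sum_{j=1}^m\Big\|\sum_{t\in P}\phi_t(\varepsilon_{t,j})\Big\|^2.$$
The map $\phi_t$ is linear and $\mathcal F_t$-measurable, with norm at most $\sqrt2$. Consider any partition of $[T]$ into intervals for which the event that an interval starts at $t$ lies in $\mathcal F_t$. The cross terms have mean zero, so
$$\mathbb E\sum_PM(P)^2\le2m\mathcal V^2T.\tag{4}$$
Also, if worker $j$ is honest throughout $P$, then
$$\Big\|\sum_{t\in P}\phi_t\big(\bar g_{t,j}-\nabla f(x_t)\big)\Big\|\le M(P)+\sqrt2\,\zeta|P|.\tag{5}$$

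**Counting phases.** Call a phase a *false alarm* if step 3 ends it although its coalition equals $B_t$ throughout. For such a phase, (5) gives
$$h<2M(P)+3\zeta|P|\le\frac h2+\frac{2M(P)^2}h+3\zeta|P|.$$
By (4), the number $N_{\rm f}$ of false alarms satisfies $h\,\mathbb EN_{\rm f}\le8m\mathcal V^2T/h+6\zeta T$.

Every completed cycle through the coalitions contains a switch or a false alarm. There are therefore at most $|\mathcal M|(S+N_{\rm f}+1)$ phases. Cut the phases at the switches, and let $N_{\rm p}$ be the number of resulting pieces. By the choice of $h$,
$$h\,\mathbb EN_{\rm p}\lesssim U:=W\sqrt{(S+1)T}+\zeta T.$$

**Bounding the error.** Fix a piece $P$ with suspected coalition $B$ and leader $i$. By Assumption 2.3, some $j\notin B$ is honest throughout $P$. The running sum in step 3 has norm at most $h$ before the last round of the phase. Each increment has norm at most $8\sqrt2W\le12h$. Its increment over $P$ thus has norm at most $14h$.

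Write $e_t=\bar g_{t,i}-\nabla f(x_t)$ for the error of the current leader. By (5),
$$\Big\|\sum_{t\in P}\phi_t(e_t)\Big\|\le15h+\frac{M(P)^2}h+\sqrt2\,\zeta|P|.$$
Since $B_t$ is $\mathcal F_t$-measurable, (4) applies to the pieces. Summing gives $\mathbb E\|\sum_{t\le T}\phi_t(e_t)\|\lesssim U$.

Finally, $\langle e_t,x_t-x^*\rangle=\langle\phi_t(e_t),(x_1-x^*,D)\rangle$, and the last vector has norm at most $\sqrt2D$. Since $\|e_t\|\le7W$, Lemma B.1 yields
$$\mathbb Ef(\hat x)-f^*\le\frac{D^2}{2\eta T}+49\eta W^2+\frac{CDU}T.$$
Substitute $\eta$ and $W=\mathcal V+\zeta$. ∎

## D The Lower Bound

**Lemma D.1 (Two-point bound).** Let $a>0$. Suppose two instances on $[-D/2,D/2]$ have objectives $\pm ax$, and their transcripts under suitable adversaries are within total variation $1/2$. Then the two expected excess losses of any algorithm sum to at least $aD/2$.

*Proof.* The excess losses are nonnegative and sum to $aD$ at every point. The two output distributions share mass at least $1/2$. ∎

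**Proof of Theorem 5.1.** Only the lower bounds remain.

**Step 1: heterogeneity.** Take a worker in a nonempty coalition. Give it the noiseless objective $\pm\zeta x$, and give everyone else the zero objective. The adversary holds that coalition throughout and reports zero. The transcripts coincide, so Lemma D.1 applies with $a=\zeta/m$.

**Step 2: two noisy instances.** We may assume $\mathcal V>0$. Let
$$\epsilon=c\min\big\{\sqrt{(S+1)/T},\ T^{-1/(2\kappa)}\big\},$$
where $c>0$ is sufficiently small in terms of $\mathcal M$. In instance $b\in\{0,1\}$, all workers draw $\xi\in\{\pm1\}$ with mean $b\epsilon$, and
$$F(x;\xi)=\tfrac{\mathcal V}2\big(\xi-\tfrac\epsilon2\big)x.$$
The noise is at most $\mathcal V$, and the objectives are $\pm ax$ with $a=\mathcal V\epsilon/4$.

Our adversary only substitutes samples, so we identify the messages of a round with a vector $y\in\{\pm1\}^m$. All densities are relative to the uniform distribution. The honest density is $p_b(y)=\prod_i(1+b\epsilon y_i)$.

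**Step 3: duality.** Let $\mathcal L$ be the span of the polynomials $u^I$ and $(\mathbf 1-u)^I$ over safe $I$ with $|I|<\kappa$. Then $1\notin\mathcal L$. Otherwise, averaging a representation of $1$ with its image under $u\mapsto\mathbf 1-u$ would give a certificate of degree below $\kappa$.

Hence there is a linear functional $\Lambda$ on multilinear polynomials with $\Lambda(1)=1$ that vanishes on $\mathcal L$. It depends only on $\mathcal M$. Put
$$\lambda_I^b=\Lambda\big((u-b\mathbf 1)^I\big),\qquad\chi_I^b(y)=\prod_{i\in I}\frac{\epsilon y_i}{1+b\epsilon y_i}.$$
The factors of $\chi_I^b$ are independent and centered under $p_b$, and $|\chi_I^b|\le(2\epsilon)^{|I|}$. Expanding around $u=b\mathbf 1$ gives
$$\Lambda\Big(\prod_i(1+\epsilon u_iy_i)\Big)=p_b(y)\sum_{I\subseteq[m]}\lambda_I^b\chi_I^b(y).\tag{6}$$
The left side does not depend on $b$. Define
$$\nu_b=p_b\Big(1+\sum_{I\ne\emptyset\text{ not safe}}\lambda_I^b\chi_I^b\Big).$$
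For small $c$, this is a probability density bounded below by $1/2$. It differs from (6) only in the safe terms, which vanish when $|I|<\kappa$.

If $\kappa=\infty$, it follows that $\nu_0=\nu_1$. Otherwise $|\nu_0-\nu_1|\le C\epsilon^\kappa$, so
$$\mathrm{KL}(\nu_1\|\nu_0)\le\int\frac{(\nu_1-\nu_0)^2}{\nu_0}\lesssim\epsilon^{2\kappa}.$$
In both cases, Pinsker's inequality gives, for small $c$,
$$\mathrm{TV}\big(\nu_0^{\otimes T},\nu_1^{\otimes T}\big)\le\tfrac14.\tag{7}$$

**Step 4: producing $\nu_b^{\otimes T}$.** Fix $b$, and let $n_0=|\mathcal M|$. Assign each nonempty unsafe $I$ to one pattern $\omega=(B,E)$ with $I\subseteq E$ and $I\cap B\ne\emptyset$. Let $H_\omega$ be the sum of $\lambda_I^b\chi_I^b$ over the sets assigned to $\omega$. Then:

- $H_\omega$ depends only on $y_E$;
- $H_\omega$ has mean zero under $p_b$ given $y_{[m]\setminus B}$;
- $|H_\omega|\le C\epsilon$.

The adversary starts with a uniformly random pattern. It maintains the conditional law $\pi$ of its current pattern given the past messages. We will ensure that $\pi(\omega)\ge1/(2n_0)$ for every $\omega$ at the start of each round.

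In pattern $\omega=(B,E)$, the adversary observes $y_{E\setminus B}$ and draws $y_B$ with probability
$$\Big(1+\frac{H_\omega(y)}{\pi(\omega)}\Big)\prod_{i\in B}\frac{1+b\epsilon y_i}2.$$
By the three properties, this is a valid distribution for small $c$, and it uses only exposed samples.

Given the past messages, $(\omega,y)$ has joint density $p_b(y)\big(\pi(\omega)+H_\omega(y)\big)$. Summing over $\omega$ gives $\nu_b(y)$, whatever $\pi$ is. The rounds are therefore exactly independent with law $\nu_b$. By Bayes' rule, the new posterior is
$$\pi'(\omega)=\frac{\pi(\omega)+H_\omega(y)}{1+\sum_{\omega'}H_{\omega'}(y)}.$$
Let $\pi_0$ be uniform. If $\|\pi'-\pi_0\|\le1/(2n_0)$, the adversary keeps its pattern. Otherwise it *refreshes*: it draws a new uniform pattern, which resets the posterior to $\pi_0$. This maintains the required lower bound on $\pi$.

**Step 5: counting switches.** Given the past messages, $\pi'$ has mean $\pi$, and $\|\pi'-\pi\|\le C\epsilon$. So each update increases $\|\pi-\pi_0\|^2$ by at most $C^2\epsilon^2$ in expectation. Each refresh decreases it by at least $1/(4n_0^2)$. This quantity starts at zero and is nonnegative. Hence, for small $c$,
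$$\mathbb E[\text{number of refreshes}]\le4n_0^2C^2\epsilon^2T\le\frac{S+1}8.$$

When an $(S+1)$-st refresh is due, let the adversary instead keep its pattern and act honestly from then on. It now makes at most $S$ switches. By Markov's inequality, its message law is within total variation $1/8$ of $\nu_b^{\otimes T}$. By (7), the two transcripts are within $1/2$ of each other.

Lemma D.1 gives $\mathcal R(T,S)\ge\mathcal VD\epsilon/16$. Together with Step 1, this proves $\mathcal R(T,S)\gtrsim Dr$.

**Step 6: the non-convex bound.** In either construction, add $Lx^2/2$ to all losses, and take $\mathcal K=\mathbb R$ and $x_1=0$. Every message gains the known term $Lx_t$. The initial gap is $a^2/(2L)$, so we scale down the linear part if needed to ensure $a^2\le2L\Delta_1$. Since $(Lx+a)^2+(Lx-a)^2\ge2a^2$, the argument of Lemma D.1 gives an expected squared gradient of at least $a^2/2$ on one instance. ∎

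## E Adaptivity

**Proof of Theorem 5.2.** Let $\bar q=\lceil m/2\rceil-1$, and compute anchors using all sets of size at most $\bar q$. We replace the minimization in Algorithm 1 by a selection rule in the style of Lepski (1990). For $1\le k\le\bar q$, let $\theta_k\in\mathbb R$ minimize
$$R_k(\theta)=\max_{|I|>k}\Big|\frac1n\sum_t\prod_{i\in I}(y_{t,i}-\theta)\Big|.$$
Set $\tau=n^{-(m-1)/(2m)}$. Select the least $k$ with $R_k(\theta_k)\le\tau$, or $k=\bar q$ if there is none. Use $\theta_k$ as the estimate.

Let $\theta^*=\langle v,\nabla f(x)\rangle/s$, $X=R_q(\theta^*)$ and $b=|\theta_k-\theta^*|$. Lemma A.1 gives $\mathbb EX^2\lesssim1/n$ and
$$\mathbb P(X>\tau)\le\tau^{-2m}\,\mathbb EX^{2m}\lesssim1/n.$$

Let $\Phi$ be the multilinear extension of $\mathbf 1\{\sum_iu_i>q\}$ on $q+k+1\le m$ bits. Its monomials have degree greater than $q$. As a polynomial in $\mathbf 1-u$, the function $1-\Phi$ has only monomials of degree greater than $k$. The substitution that proved (3) now gives
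$$\min\{b,b^{q+k+1}\}\lesssim X+R_k(\theta_k).$$
There are three cases.

- If $k=q$, the right side is at most $2X$. The contribution to $\mathbb Eb^2$ is $\lesssim n^{-1/(2q+1)}$.
- If $k<q$, then $\min\{b,b^{2q}\}\lesssim X+\tau$. The contribution is $\lesssim\tau^{1/q}\le n^{-1/(2q+1)}$, because $m\ge2q+1$.
- If $k>q$, then $X>\tau$ and $R_k(\theta_k)\le R_k(\theta^*)\le X$. So $b\lesssim1+X$, and the contribution is $\lesssim1/n$.

Summing over the basis gives Lemma 3.3 with $\kappa=2q+1$.

Use this estimator in Algorithm 2, with steps $\eta_k=D/\sqrt{2\sum_{j\le k}\|g_j\|^2}$, and return the average of $x_1,\dots,x_K$. The AdaGrad-Norm inequality (Dorfman et al., 2024, Lemma G.1) states that
$$\sum_k\langle g_k,x_k-x^*\rangle\le D\sqrt{2\sum_k\|g_k\|^2}.$$
With unconditioned coins, Lemma B.2 bounds the expected excess loss by
$$D\sqrt{\frac{4G^2+32K\rho_J^2}K}+D\rho_J\le\frac{2GD}{\sqrt K}+7D\rho_J.$$
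Conditioning on the budget at most doubles this, and $8^J\ge T/32$. ∎

**Proof of Proposition 5.3.** Let
$$p=\frac1{4m}\min\big\{(S+1)/T,\ T^{-1/(q+1)}\big\},\qquad a=\frac{\mathcal Vp}2.$$
In the first instance there is no attack, and each gradient is $\mathcal V\xi-a$ with $\xi\sim\mathrm{Bernoulli}(p)$. The objective is $ax$.

The second instance is noiseless, with objective $-ax$. The adversary draws its own Bernoulli array and corrupts the workers that drew a one. It reproduces the first instance unless some round has more than $q$ ones, or more than $S$ rounds contain a one. In either event it stops attacking. These events have probabilities at most $T(mp)^{q+1}\le1/4$ and $mpT/(S+1)\le1/4$.

By Lemma D.1, the two expected errors sum to at least $aD/2$. The second is at most $aD/8$ by assumption. The first is therefore at least $3\mathcal VDp/16$. ∎
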